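# A Gap in the Space Hierarchy for Synchronization on Bounded Words

Claude

*Autonomous unpublished manuscript*

## Abstract

Ellen, Gelashvili, Shavit, and Zhu proposed ranking sets of synchronization instructions by the number of memory locations that $n$ processes need for obstruction-free consensus. They placed a number of instruction sets in this hierarchy and asked what governs it in general.

We study this question for deterministic instructions on words of a fixed finite size. Our main result is a gap theorem: for every such instruction set that includes *read*, binary consensus needs either a constant number of locations or $\Omega(n)$ locations. In the first case, a single anonymous algorithm serves any number of processes. Four rewriting rules on decision trees characterize which case holds.

If the instruction set also includes *write*, we determine the space complexity of $m$-valued consensus for all $n$ and $m$, up to factors that depend only on the instruction set. It is $\Theta(\min(n,m)+\log m)$ in the first case and $\Theta(n+\log m)$ in the second.

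We also refute two conjectures of Ellen et al. Consensus on $n$ values can be solved with $O(n)$ one-bit registers. It can also be solved with three unbounded locations supporting *read* and *increment*.

## 1 Introduction

Consensus numbers [Her91] measure what can be computed wait-free with an unlimited supply of objects. They do not distinguish the instruction sets that can solve consensus in an obstruction-free manner, since registers already suffice for that. Ellen, Gelashvili, Shavit, and Zhu [EGSZ16] therefore proposed counting the memory locations that obstruction-free consensus requires. They concluded by asking which instruction sets need only constantly many locations, whether the levels of their hierarchy obey general laws, and what happens when the size of a location is taken into account.

To see why size matters, consider the following instructions on a word that holds one of $b\ge 3$ values:

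- *fetch-and-add*$(x)$, which adds $x$ modulo $b$ and returns the old value, and
- *compare-and-swap*$(x,y)$, which replaces the value by $y$ if it equals $x$, and returns the old value.

On an unbounded word, either instruction solves consensus with one location [EGSZ16]. The algorithm for *fetch-and-add*, however, stores counts that grow with $n$. We show that when $b$ is fixed, binary consensus from *fetch-and-add* needs linearly many locations, while one *compare-and-swap* location still suffices. One might expect other instructions to fall between these two. We prove that, on a readable word of fixed size, no deterministic instruction set does.

Earlier lower bounds concern particular instructions. Fich, Herlihy, and Shavit [FHS98] proved that $\Omega(\sqrt n)$ historyless objects are necessary. For registers, Gelashvili [Gel15] proved a linear bound for anonymous processes, Zhu [Zhu16] proved a bound of $n-1$ in general, and Ellen, Gelashvili, and Zhu [EGZ18] raised it to $n$. Zhu's argument was extended to buffers in [EGSZ16].

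The closest work is by Ovens [Ove22]. He proved that $(n-2)/(3b+1)$ readable swap objects with $b$ values are necessary, and hence the same number of historyless objects with $b$ values. These arguments use the fact that a block of pending updates overwrites the past, which is false for general instructions.

For wait-free computation, Ruppert [Rup00] characterized the consensus numbers of all deterministic readable types, and Afek and Stupp [AS93] showed that the power of *compare-and-swap* depends on the size of the register. We know of no earlier space classification that covers all finite readable types.

### 1.1 Our Results

Let $\mathcal{SP}_m(\mathcal I,n)$ be the least number of locations supporting $\mathcal I$ with which $n\ge2$ processes can solve obstruction-free $m$-valued consensus, where $m\ge2$. It is $\infty$ if no finite number suffices. We call $\mathcal I$ *bounded* if its instructions are deterministic and act on a finite set of values that does not depend on $n$ or $m$.

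**Theorem A.** *Let $\mathcal I$ be a bounded instruction set on $b$ values that includes read. Exactly one of the following holds.*

1. *A single anonymous algorithm, using finitely many locations, solves obstruction-free binary consensus for every number of processes.*
2. *$\mathcal{SP}_2(\mathcal I,n)\ge c_b\,n$ for all $n\ge2$, where $c_b>0$ depends only on $b$.*

Thus a sublinear-space algorithm for every $n$ implies one constant-space algorithm for all $n$. This holds even if the given algorithms use identifiers and unbounded local memory. The constant $c_b$ that we obtain is very small, so the theorem is a statement about growth in $n$ for a fixed word size.

In Section 3, we define *decisive* instruction sets and show that they satisfy the first alternative. In Section 4, the main part of the paper, we show that all other sets satisfy the second. Section 5 treats larger sets of input values.

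**Theorem B.** *Let $\mathcal I$ be a bounded instruction set that includes read and write. With constants depending only on $\mathcal I$,*

$$
\mathcal{SP}_m(\mathcal I,n)=
\begin{cases}
\Theta(\min(n,m)+\log m)&\text{if }\mathcal I\text{ is decisive},\\
\Theta(n+\log m)&\text{otherwise.}
\end{cases}
$$

The hierarchy of [EGSZ16] uses $m=n$. By Theorem B, all bounded instruction sets with *read* and *write* lie on a single asymptotic level of it. In particular, one-bit registers have complexity $\Theta(n)$, rather than the $\Theta(n\log n)$ conjectured there.

In Section 6, we refute the conjecture of [EGSZ16] that $\Theta(\log n)$ unbounded locations supporting *read*, *write*, and *increment* are needed. Three suffice. Table 1 summarizes the results.

| Instructions | $\mathcal{SP}_2$ | $\mathcal{SP}_n$ |
|---|---|---|
| Bounded, with *read*, decisive | $\Theta(1)$ | $\Theta(n)$ |
| Bounded, with *read* and *write*, not decisive | $\Theta(n)$ | $\Theta(n)$ |
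| Bounded, with *read*, not decisive | $\Omega(n)$, possibly $\infty$ | $\Omega(n)$, possibly $\infty$ |
| Unbounded {*read*, *write*, *increment*} | $2$ [EGSZ16] | $2$ or $3$ |

*Table 1: Space complexity of binary and $n$-valued consensus.*

Any randomized wait-free algorithm that uses finitely many deterministic readable objects can be converted into an obstruction-free algorithm that uses the same objects [EGZ18]. Hence the lower bounds in Theorems A and B also hold for randomized wait-free consensus.

## 2 Model

We use the asynchronous model of [EGSZ16]. There are $n$ deterministic processes and finitely many memory locations, all supporting the same instruction set $\mathcal I$. In a step, a process atomically applies one instruction to one location and then computes locally. An algorithm chooses the initial values of the locations, independently of the inputs. A *configuration* specifies the states of the processes and the values of the locations.

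In *$m$-valued consensus*, each process has an input in $\{0,\dots,m-1\}$ and may decide a value, after which it stops. There are three requirements:

- *Agreement:* all decisions are equal.
- *Validity:* every decision is an input.
- *Obstruction-freedom:* from every reachable configuration, a process that runs alone eventually decides.

The inputs of processes that take no steps can be changed without affecting an execution. So a decision is always the input of a process that has participated. An algorithm is *anonymous* if all processes run the same code and use no identifiers.

Except in Section 6, locations hold values from a finite ordered set $D$ of size $b\ge2$. We regard the arguments of an instruction as part of the instruction. Its *effect* is the map $f:D\to D$ that takes the old value to the new one. Its response is an arbitrary function of the old value. Let $F$ be the set of effects of $\mathcal I$, and let $r=|F|\le b^b$. A process is *poised on* $(j,f)$ if its next step applies an instruction with effect $f$ to location $j$.

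For $M\subseteq F$, let $\Gamma(M)$ be the directed graph on $D$ with an edge from $q$ to $f(q)$ for every $q\in D$ and $f\in M$. A *sink of $M$* is a strongly connected component of $\Gamma(M)$ that no edge leaves. Some sink is reachable from every value. The sinks of $\emptyset$ are the singletons.

## 3 Decisive Instructions

Suppose that, for each effect in $M$, many processes are poised to apply it to some location. The scheduler can use them to drive the location into any reachable sink of $M$. Once there, they cannot take it out. The identity of the sink is therefore information on which processes can agree. We consider decision trees that ask for this information.

### 3.1 Terms

Fix a countable set of *cells*, each with an initial value in $D$, such that infinitely many cells have each initial value. A *world* $X$ assigns to each cell a *state* $(M,K)$, where $M\subseteq F$ and $K$ is a sink of $M$. In the *initial world*, a cell with initial value $q$ has state $(\emptyset,\{q\})$.

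Let cell $e$ have state $(M,K)$ in $X$, and let $M\subsetneq N\subseteq F$. A sink $L$ of $N$ is *possible* if it is reachable from $K$ in $\Gamma(N)$. For any sink $L$ of $N$, let $X[e,N,L]$ be the world obtained by giving $e$ the state $(N,L)$.

A *term* in $X$ is a finite tree. It is either a leaf, $0$ or $1$, or has the form

$$\langle e,N\rangle(\tau_L)_L ,$$

where $e$ and $N$ are as above, $L$ ranges over all sinks of $N$, and $\tau_L$ is a term in $X[e,N,L]$. A leaf is *possible* if the path to it uses only possible sinks.

Two terms in $X$ are *equivalent*, written $\sim$, if one can be turned into the other by finitely many applications of the following rules. A rule may be applied in either direction to any subterm, in the world of that subterm, provided that the result is a term.

- **(R1)** The children at impossible sinks may be replaced by arbitrary terms.
- **(R2)** $\langle e,N\rangle(\tau)_L\sim\tau$, if every child is the same term $\tau$ and $\tau$ does not mention $e$.
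- **(R3)** $\langle e,N\rangle\big(\langle e',N'\rangle(\tau_{L,L'})_{L'}\big)_L\sim\langle e',N'\rangle\big(\langle e,N\rangle(\tau_{L,L'})_L\big)_{L'}$, if $e\ne e'$.
- **(R4)** $\langle e,N\rangle\big(\langle e,N'\rangle(\tau_{L'})_{L'}\big)_L\sim\langle e,N'\rangle(\tau_{L'})_{L'}$, if $N\subsetneq N'$. Here $\tau_{L'}$ does not depend on $L$.

**Definition.** A bounded instruction set is *decisive* if $0\sim1$ in the initial world. Otherwise it is *indecisive*.

This property depends only on $F$. The next observation follows from (R1) and, for its second part, from (R2) by induction.

**Observation 3.1.** *Replacing the children at possible sinks by equivalent terms, and the other children by arbitrary terms, gives an equivalent term. A term whose possible leaves all equal $v$ is equivalent to $v$.*

For example, let $\bot,0,1\in D$, and let $f_v$ be the effect of *compare-and-swap*$(\bot,v)$. Take a cell $e$ with initial value $\bot$. Let $\tau$ have root $\langle e,\{f_0,f_1\}\rangle$, with child $1$ at the sink $\{1\}$ and child $0$ elsewhere. By (R4), $\tau\sim\langle e,\{f_v\}\rangle(\tau)_L$, and the only possible leaf of the latter term is $v$. Hence $0\sim\tau\sim1$, and *compare-and-swap* is decisive.

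The following lemma gives examples on the other side.

**Lemma 3.2.** *Suppose that for each $q\in D$ and $M\subseteq F$ one can choose a sink $\sigma(q,M)$ of $M$ such that $\sigma(q,\emptyset)=\{q\}$ and, whenever $M\subseteq N$, the sink $\sigma(q,N)$ is reachable from $\sigma(q,M)$ in $\Gamma(N)$. Then $\mathcal I$ is indecisive.*

*Proof.* Evaluate a term in the initial world by taking the child $\sigma(q,N)$ at each node $\langle e,N\rangle$, where $q$ is the initial value of $e$. This path uses only possible sinks, so (R1) does not change the result. The child taken depends only on the label of the node, so (R2), (R3), and (R4) do not change it either. The terms $0$ and $1$ have different results. ∎

The hypothesis holds if, for every $M$, only one sink of $M$ is reachable from each value. This is the case when the effects commute.

It is also the case when every effect is a permutation or a constant. If $M$ contains a constant, then it has only one sink. If not, then every strongly connected component of $\Gamma(M)$ is a sink. So the set consisting of *read*, *write*, *swap*, modular *fetch-and-add*, and *fetch-and-xor* is indecisive for every word size.

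### 3.2 An Algorithm

Let $\mathcal I$ be decisive and include *read*. By Lemma 3.2, some effect $f$ is not a permutation. A location initialized outside the image of $f$ serves as a *flag*. It is set by applying $f$, is tested by reading it, and never becomes unset.

We use one location for each cell that we need. For each label $\langle e,N\rangle$, we also use one flag per sink of $N$. The procedure $\mathit{settle}(e,N)$ repeats the following steps.

1. Read the value $q$ of $e$.
2. Read the flags of $\langle e,N\rangle$. If the flag of some sink $L$ is set, return $L$.
3. If $q$ belongs to a sink $L$ of $N$, set the flag of $L$ and return $L$.
4. Otherwise, apply to $e$ the first effect on a shortest path in $\Gamma(N)$ from $q$ to a sink.

A process running alone completes this procedure.

**Lemma 3.3.** *Suppose that only effects in $N$ are applied to $e$ before the first return from $\mathit{settle}(e,N)$. Then all calls that return give the same sink $L$, and the value of $e$ is in $L$ at the first return.*

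*Proof.* The first return occurs when the first flag of $\langle e,N\rangle$ is set. A process that sets one of these flags found them all unset after reading $e$, so its read precedes that moment. Until that moment, the value of $e$ moves along edges of $\Gamma(N)$. It enters at most one sink and does not leave it. ∎

A process *follows* a term by starting at the root, calling $\mathit{settle}(e,N)$ at each node $\langle e,N\rangle$, and moving to the child that is returned. It decides the value of the leaf it reaches.

**Lemma 3.4.** *Let $\tau$ and $\tau'$ be terms in the initial world that are equal or differ by one application of a rule. If every process follows $\tau$ or $\tau'$, then all decisions are equal.*

*Proof.* First let $\tau=\tau'$. We show by induction on depth that all processes follow one path, which uses only possible sinks. Consider a node $\langle e,N\rangle$ on this path. Until the first return at this node, every process is at this node or at an ancestor. So only effects in $N$ have been applied to $e$, and Lemma 3.3 gives a common result $L$.

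Let $(M,K)$ be the state of $e$ in the world of the node. The value of $e$ was in $K$ earlier, either initially or at the first return from $\mathit{settle}(e,M)$. Hence $L$ is possible.

For different terms, the same argument applies until the path reaches the rewritten subterm. There are then four cases.

- For (R1), all processes obtain the same possible sink, at which the two terms have the same child.
- For (R2), some processes make an extra call and ignore its result. It concerns a cell that the common continuation does not use.
- For (R3), every process completes both calls before continuing. Lemma 3.3 applies to each call, so all processes continue with the same $\tau_{L,L'}$.
- For (R4), every process completes $\mathit{settle}(e,N')$ before continuing. The extra calls apply only effects in $N\subseteq N'$. By Lemma 3.3, all processes continue with the same $\tau_{L'}$.

In each case, the processes enter a common subterm. If $\langle e'',N''\rangle$ labels a node of this subterm, then every effect that a process applies to $e''$ before entering the subterm belongs to $N''$. So the induction using Lemma 3.3 continues to give a single path. ∎

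**Theorem 3.5.** *If a bounded instruction set includes read and is decisive, then one anonymous algorithm with finitely many locations solves obstruction-free binary consensus for every number of processes.*

*Proof.* Choose terms $0=\tau_0,\tau_1,\dots,\tau_{2^h}=1$ such that consecutive terms are equal or differ by one application of a rule. The processes first run a standard approximate agreement algorithm (see [AW04]) on the indices, using separate flags.

A process with input $v$ starts with $a=2^hv$. In each of $h$ rounds, it sets that round's flag for $a$ and then reads all flags of the round. If it finds a flag set for some $a'\ne a$, it replaces $a$ by $(a+a')/2$.

Suppose the numbers entering a round lie in $\{a_0,a_0+2^i\}$. Whichever of their flags is set first is seen by every process holding the other number. So the numbers leaving the round are among the midpoint and one endpoint. After $h$ rounds, they differ by at most one.

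Each process now follows $\tau_a$. Agreement holds by Lemma 3.4. If all inputs are $v$, then every process follows the leaf $v$, which gives validity. The algorithm is obstruction-free, uses finitely many cells and flags, and does not refer to $n$. ∎

## 4 Indecisive Instructions

In this section, $\mathcal I$ is bounded and indecisive. Let

$$T=(r+2)b\qquad\text{and}\qquad\pi=2^{r+1}.$$

Suppose, for a contradiction, that some algorithm solves obstruction-free binary consensus with $k\ge1$ locations for $n\ge5T\pi k$ processes.

We use a valency argument [FLP85] in which the values are equivalence classes of terms. The scheduler allows an effect to be applied freely to a location only after it has set aside many processes poised to apply it. It keeps one supply of such processes for comparing executions and another that it can spend to hide a step. Spent processes need not return to the same instructions. For this reason, the supplies for each location are arranged in a stack.

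Two ingredients have antecedents. Lemma 4.5 is an analogue of the block write lemma of [Zhu16, EGSZ16]. The idea in Lemma 4.7, of reproducing a solo execution step by step while the other processes remain bivalent, was used for swap objects by Ovens [Ove22].

### 4.1 Positions

A *position* consists of a reachable configuration, a world, and a stack of *frames* for each location. A frame consists of a cell and a set of processes, called its *holders*. Every process is either *free*, *dropped*, or a holder of exactly one frame. Dropped processes take no steps. For a free process $p$, let $G-p$ be the position $G$ with $p$ dropped.

In this section, cells are only a bookkeeping device. The algorithm does not access them.

Let the cells on the stack of location $j$ have states $(M_1,K_1),\dots,(M_d,K_d)$, from bottom to top. We maintain three invariants.

1. The sets $M_1\supsetneq\dots\supsetneq M_{d-1}$ are nonempty. The top frame is either *empty*, meaning $M_d=\emptyset$, or *full*, meaning $d>1$ and $M_d=M_{d-1}$.
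2. $K_1\supseteq\dots\supseteq K_d$, and the value of location $j$ is in $K_d$.
3. For each $f\in M_i$, frame $i$ has $T$ holders that were poised on $(j,f)$ when they joined it. It has no other holders. A process takes at most one step while it is a holder of a given frame.

If the top frame is full, then $K_d=K_{d-1}$, since these are nested sinks of the same set.

In the *initial position*, at least $\lfloor n/2\rfloor$ processes have each input, all processes are free, and the world is initial. Each stack has one empty frame, whose cell has the same initial value as the location.

The other cells are named recursively. For each named cell $e$, each state $(N,L)$ with $N\ne\emptyset$, and each $t\ge0$, choose a new cell $e[N,L,t]$ with initial value $\min L$.

A frame *steers* its location to a value by following a simple path in the graph of its effects. Each edge is performed by an unused holder. Paths and holders are chosen by a fixed rule.

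There are three kinds of *moves* at location $j$.

- **Step.** A free process poised on $(j,f)$, where $f\in M_d$, takes its step.

- **Opening.** Choose $f\notin M_d$ and a *group* of $T$ free processes poised on $(j,f)$. The *level* of the opening is the least $i$ with $f\notin M_i$. Its *label* is $\langle e,N\rangle$, where $e$ is the cell of frame $i$ and $N=M_i\cup\{f\}$. The opening has one *result* for each possible sink $L$ of $N$, obtained as follows.
  1. Delete the frames above $i$ and free their holders.
  2. Add the group to frame $i$ and give $e$ the state $(N,L)$.
  3. Let frame $i$ steer the location to $\min L$.
  4. Unless $i>1$ and $N=M_{i-1}$, push an empty frame with cell $e[N,L,0]$.

- **Reset.** This requires a full top frame. That frame steers the location to $\min K_d$, and its holders become free. If its cell was $e[N,L,t]$, it is replaced by an empty frame with cell $e[N,L,t+1]$.

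  A reset may also *hide* a step. In that case, the frame first steers the location to any chosen value in $K_d$, and one free process poised on some $(j,f)$ with $f\in M_d$ takes its step. The reset then proceeds as above.

The paths needed for steering exist by the second invariant and the definition of a possible sink. A frame steers at most $r$ times in openings and twice in a reset, using fewer than $b$ holders each time. So it never runs out of holders for any effect.

No cell is put on a stack twice, because a cell enters each state at most once and resets increase $t$. Hence a new frame always has a cell in its initial state. The invariants are preserved. In particular, for an opening at level $i>1$, we have $N\subseteq M_{i-1}$, so $L\subseteq K_{i-1}$.

We consider only positions obtained from the initial position by making moves and dropping free processes.

The *profile* of a stack is $(|M_1|,\dots,|M_d|)$. It is determined by a subset of $\{1,\dots,r\}$ and by whether the top frame is full, so there are fewer than $\pi$ profiles. No profile is a proper prefix of another. We order them lexicographically. Every opening increases the profile of its location.

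A position has at most $Tr(r+1)k$ holders. Every position used below has at most $\pi k+Tr$ dropped processes. Since $r(r+1)+r+2\le2\pi$, each of these positions has at least $2T\pi k+2T$ free processes.

### 4.2 Valency

We associate with each position $G$ a set $\Sigma(G)$ of terms in its world. These are the smallest sets that satisfy the following clauses.

- **(a)** If a free process has decided $v$ in $G$, then $v\in\Sigma(G)$.
- **(b)** If a step takes $G$ to $G'$, then $\Sigma(G')\subseteq\Sigma(G)$.
- **(c)** If an opening from $G$ has label $\langle e,N\rangle$ and results $G_L$, then $\langle e,N\rangle(\tau_L)_L\in\Sigma(G)$ whenever $\tau_L\in\Sigma(G_L)$ for every possible $L$. We call such a term a *term of this opening*.

Resets do not occur in this definition. A position is *bivalent* if $\Sigma(G)$ contains two inequivalent terms, and *univalent* otherwise. The set $\Sigma(G)$ does not depend on the states of dropped processes, and $\Sigma(G-p)\subseteq\Sigma(G)$.

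The *layout* of a position consists of the values of the locations and, for each stack, the list of its cells and their states. The next lemma plays the role of indistinguishability.

**Lemma 4.1.** *Let $Z$ be a set of at least $2T\pi k$ free processes in $G$. There is a term $\tau(G,Z)\in\Sigma(G)$ that depends only on the layout of $G$, the set $Z$, and the states of its members. It mentions no cell that has already been removed from a stack.*

*Proof.* Run the members of $Z$ one at a time, in order of identifier, each for as long as it can make step moves. Each run is part of a solo execution, so it is finite. If a process decides, the term is its decision.

Otherwise, provided that $|Z|\ge Trk$, some $T$ members are poised on the same pair $(j,f)$, and they form the group of an opening. Choose such a group by a fixed rule and remove it from $Z$. The root of the term is the label of this opening. Construct the children at possible sinks recursively from the results, and use $0$ for the other children.

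Openings increase profiles, so there are at most $\pi k$ of them along any branch. Thus the construction ends, and at least $T\pi k\ge Trk$ members of $Z$ always remain. It uses only the stated data. Removed cells never return to a stack, so it does not mention them. ∎

**Lemma 4.2.** *A position in which some process has decided is univalent. The initial position is bivalent.*

*Proof.* Every possible leaf of a term in $\Sigma(G)$ is decided in some extension of the configuration of $G$. If $v$ has already been decided, then all these leaves equal $v$ by agreement. By Observation 3.1, all terms in $\Sigma(G)$ are equivalent to $v$.

Now let $G$ be initial, and let $Z_v$ be the set of processes with input $v$. Only members of $Z_v$ take steps in the construction of $\tau(G,Z_v)$. By validity and Observation 3.1, $\tau(G,Z_v)\sim v$. Since $\mathcal I$ is indecisive, these two terms are inequivalent. ∎

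The four rules are what we need to compare two openings.

**Lemma 4.3.** *Suppose that every result of every opening from $G$ is univalent. Then all terms of openings from $G$ are equivalent.*

*Proof.* Terms of the same opening are equivalent by Observation 3.1. Given two openings $o$ and $o'$, it therefore suffices to find a term of $o$ that is equivalent to a term of $o'$.

Let $Z$ be the set of free processes outside the two groups. These processes do not move in either opening. So $\tau(\cdot,Z)$ is the same for any two of the positions below that have the same layout. We use $0$ for children that are not specified.

*Same location and same effect.* The labels are equal, and corresponding results have the same layout. So the openings have a common term.

*Different locations.* The openings can be made in either order, with the same labels and possible sinks. The final layout depends only on the two sinks $L$ and $L'$. Let $\tau_{L,L'}$ be the term that Lemma 4.1 gives for this layout. The two sides of (R3) are then terms of $o$ and $o'$, respectively.

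*Same location and same level, with effects $f\ne f'$.* Let the cell $e$ at this level have effect set $M$, and let $N'=M\cup\{f,f'\}$. After either opening, the other can be made at the same level, with label $\langle e,N'\rangle$. The final layout depends only on the final sink $L'$ of $N'$. It does not depend on the order or on the intermediate sink.

For each $L'$ that can occur in either order, let $\tau_{L'}$ be given by Lemma 4.1. Put $\rho=\langle e,N'\rangle(\tau_{L'})_{L'}$. Then

$$\langle e,M\cup\{f\}\rangle(\rho)_L\qquad\text{and}\qquad\langle e,M\cup\{f'\}\rangle(\rho)_L$$

are terms of the two openings. By (R4), both are equivalent to $\rho$.

*Same location and different levels.* Suppose $o$ has the lower level. Let the labels be $\langle e,N\rangle$ and $\langle e',N'\rangle$, and let $G_L$ be the results of $o$. Then $\rho=\langle e,N\rangle(\tau(G_L,Z))_L$ is a term of $o$. It does not mention $e'$, which $o$ removes from the stack.

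After any result of $o'$, the opening $o$ is still available, with the same label, possible sinks, and resulting layouts. Hence $\langle e',N'\rangle(\rho)_{L'}$ is a term of $o'$. By (R2), it is equivalent to $\rho$. ∎

### 4.3 A Lower Bound

A *phase* is a sequence of moves that starts and ends at bivalent positions. It consists of steps and openings, optionally followed by one reset at a location where the phase has made no opening. A bivalent position $G$ *leads to* $H$ if zero or more phases take $G$ to $H$.

Let $\mu_j(G)$ be the largest profile of location $j$ among the positions to which $G$ leads. If $G$ leads to $H$, then $\mu_j(H)\le\mu_j(G)$.

A phase from $H-p$ can also be performed from $H$. It leaves $p$ free and in the same state, and it still ends at a bivalent position. Hence $\mu_j(H-p)\le\mu_j(H)$ whenever $H-p$ is bivalent.

Since openings increase profiles, we also have the following.

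**Observation 4.4.** *Suppose $G$ is bivalent and has profile $\mu_j(G)$ at location $j$. Every position obtained from $G$ by steps and openings, including at least one opening at $j$, is univalent.*

We next show that a reset can be made without losing bivalence.

**Lemma 4.5.** *Let $G$ be a bivalent position with at most $\pi k$ dropped processes. Suppose that location $j$ has profile $\mu_j(G)$ and a full top frame. Let $\mathcal R$ be the set of positions obtained from $G$ by steps and openings, with no opening at $j$. For $G'\in\mathcal R$, let $W(G')$ be obtained by resetting $j$, without hiding a step, and dropping the freed holders. Then $W(G')$ is bivalent for some $G'\in\mathcal R$.*

*Proof.* Suppose that every $W(G')$ is univalent. The positions $G'$ and $W(G')$ have the same world and the same free processes, in the same states.

We show, for all $G'\in\mathcal R$, that every $\tau\in\Sigma(G')$ is equivalent to a term in $\Sigma(W(G'))$. For $G'=G$, this contradicts the bivalence of $G$. We use induction on the derivation of $\tau\in\Sigma(G')$.

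If $\tau$ comes from clause (a), then $\tau\in\Sigma(W(G'))$.

Suppose that $\tau$ comes from clause (b), through a step from $G'$ to $G''$. By induction, $\tau$ is equivalent to a term in $\Sigma(W(G''))$, and hence to all of them. It suffices to show that $W(G')$ and $W(G'')$ have a common term. If the step is not at $j$, then it takes $W(G')$ to $W(G'')$, and clause (b) applies. If it is at $j$, then these two positions have the same layout, and all their free processes except one have the same states. Lemma 4.1 gives a common term.

Suppose that $\tau$ is a term of an opening at another location, with results $G'_L$. The same opening is available from $W(G')$, and its results are $W(G'_L)$. By induction, each child of $\tau$ at a possible sink is equivalent to a term in $\Sigma(W(G'_L))$. Substituting these terms gives an equivalent term in $\Sigma(W(G'))$.

Finally, suppose that $\tau$ is a term of an opening at $j$, with results $G'_L$. Since $M_d=M_{d-1}$, its level is less than $d$. So the same group can make an opening from $W(G')$ with the same label and possible sinks. Both openings delete the top frame, so their corresponding results have the same layout. By Lemma 4.1, corresponding results have a common term $\rho_L$.

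By Observation 4.4, $G'_L$ is univalent, so the child $\tau_L$ is equivalent to $\rho_L$. Substituting the terms $\rho_L$ gives an equivalent term in $\Sigma(W(G'))$. ∎

A reset spends the holders of the top frame. To reset repeatedly, we move to a position from which the largest profiles can always be reached again, even without the help of one process.

**Lemma 4.6.** *There are a bivalent position $G$ with fewer than $\pi k$ dropped processes and, for each location $j$, a profile $\mu_j$ and a state $(M_j^*,K_j^*)$, such that the following hold whenever $G$ leads to $H$.*

1. *$\mu_j(H)=\mu_j$. Also, $\mu_j(H-p)=\mu_j$ for every free $p$ such that $H-p$ is bivalent.*
2. *The value of location $j$ is in $K_j^*$. If its profile is $\mu_j$, then its top cell has state $(M_j^*,K_j^*)$. If $M_j^*=\emptyset$, then its profile is $\mu_j$.*
3. *A free process poised on $(j,f)$, where $f\notin M_j^*$, remains free and takes no step in any sequence of phases from $H$.*

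*Proof.* Start with the initial position as $G$. Suppose $G$ leads to a position $H$ such that $H$, or some bivalent $H-p$, has a smaller value of some $\mu_j$ than $G$ does. Then replace $G$ by that position. This increases no $\mu_j$ and drops at most one process. It can happen fewer than $\pi k$ times.

When no replacement is available, put $\mu_j=\mu_j(G)$. Property 1 holds, and it continues to hold if we replace $G$ by any position to which it leads.

For $j=1,\dots,k$ in turn, use property 1 to advance $G$ to a position with profile $\mu_j$ at $j$. Let $d$ be the height of this stack, and let $(M_j^*,K_j^*)$ be the state of its top cell. We check properties 2 and 3 for $j$ in all subsequent phases.

Suppose the top frame is empty. No step or reset at $j$ is available before an opening at $j$. The first phase with such an opening would have no reset at $j$, so it would end with a profile larger than $\mu_j$. This is impossible. Hence no move at $j$ ever occurs, and both properties hold.

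Suppose the top frame is full. The first phase with an opening at $j$ of level less than $d$ would likewise end with a profile larger than $\mu_j$. So there is no such opening. Frames $1,\dots,d-1$ never change, and the height remains at least $d$.

The cell of frame $d-1$ has state $(M_j^*,K_j^*)$, so the invariants give property 2. Every step, hidden step, or opening of level at least $d$ involves only effects in $M_{d-1}=M_j^*$. This gives property 3. ∎

Fix such a position $G$. Call a process *stuck* if it is free and poised on some $(j,f)$ with $f\notin M_j^*$.

**Lemma 4.7.** *$M_j^*=\emptyset$ for every location $j$.*

*Proof.* Suppose not. Among the positions to which $G$ leads, let $G_1$ have the most stuck processes. By property 3, no other process is stuck in any position to which $G_1$ leads.

Choose a location $j$ with $M_j^*\ne\emptyset$. From $G_1$, advance to a position with profile $\mu_j$ at $j$, and perform the moves and the reset given by Lemma 4.5. Leave the freed holders free, call the resulting position $H_0$, and let $p$ be one of them. Both $H_0$ and $H_0-p$ are bivalent, and $G_1$ leads to $H_0$. Since $p$ was a holder just before this reset, it was not stuck in $G_1$.

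Consider the solo execution of $p$ from the configuration of $H_0$. Suppose $p$ decides after $t$ steps, and let $y_s$ be the contents of memory after $s$ of them. For $s=0,\dots,t$, we construct a position $H_s$ such that

- $G_1$ leads to $H_s$,
- $p$ is free in $H_s$, and $H_s-p$ is bivalent,
- $p$ has the state that it has after $s$ steps of its solo execution, and
- $y_s(j)\in K_j^*$ for every location $j$.

The memory of $H_s$ need not equal $y_s$. For $s=0$, the last condition follows from property 2.

Suppose $H_s$ has been constructed, where $s<t$, and let $p$ be poised on $(j,f)$. Since $p$ is not stuck, $f\in M_j^*$. As $K_j^*$ is a sink of $M_j^*$, the last condition holds for $y_{s+1}$.

By property 1, $H_s-p$ leads to a position $J$ with profile $\mu_j$ at $j$. Then $\mu_j(J)=\mu_j$. By property 2, applied with $p$ left free, the top cell at $j$ has state $(M_j^*,K_j^*)$. In particular, the top frame is full. Lemma 4.5, applied to $J$, gives a position $J'$ such that $W(J')$ is bivalent.

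Starting from $H_s$, perform the moves that take $H_s-p$ to $J'$. Process $p$ remains free and does not move. Then reset $j$, hiding the step of $p$ at the value $y_s(j)\in K_j^*$. Let $H_{s+1}$ be the result. Process $p$ receives the same response as in its solo execution, so it has the required state.

If we drop $p$ and the freed holders from $H_{s+1}$, we obtain a position that differs from $W(J')$ only in the states of dropped processes. That position is therefore bivalent, and so are $H_{s+1}-p$ and $H_{s+1}$. It follows that $H_s$ leads to $H_{s+1}$. This completes the induction.

In $H_t$, process $p$ has decided, but $H_t$ is bivalent. This contradicts Lemma 4.2. ∎

**Theorem 4.8.** *If a bounded instruction set with $b$ values and $r$ effects is indecisive, then every obstruction-free binary consensus algorithm for $n\ge2$ processes uses more than*

$$\frac{n}{10\,(r+2)\,b\,2^r}$$

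*locations.*

*Proof.* Otherwise $n\ge5T\pi k$, and we obtain the position $G$ of Lemma 4.6. By Lemma 4.7 and property 2, each location $j$ has profile $\mu_j(G)$ and an empty top frame. So no step move is available. By Lemma 4.2, no process has decided. Hence every term in $\Sigma(G)$ is a term of an opening from $G$.

By Observation 4.4, all results of these openings are univalent. By Lemma 4.3, $G$ is univalent, which is a contradiction. ∎

Theorems 3.5 and 4.8, together with $r\le b^b$, prove Theorem A.

## 5 Many Input Values

### 5.1 Algorithms

Agreeing on an input one bit at a time costs $O(n\log m)$ one-bit registers, by the method of [EGSZ16]. We avoid this product by letting the processes build a single word of an error-correcting code. At most $n$ writes are pending at any time, and that is too few to make one codeword resemble another.

**Theorem 5.1.** *Obstruction-free $m$-valued consensus among $n$ processes can be solved with $O(n+\log m)$ one-bit registers. For $m=n$, it can be solved with $17n$.*

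*Proof.* Let $\ell=\max(8n,\lceil8\ln m\rceil)$. By Hoeffding's inequality, a Hamming ball of radius $\ell/4$ contains at most an $e^{-\ell/8}\le1/m$ fraction of $\{0,1\}^\ell$. So the greedy Gilbert–Varshamov construction gives words $c_0,\dots,c_{m-1}$ at pairwise distance at least $2n$.

We use $2\ell$ data bits, indexed by $\{1,\dots,\ell\}\times\{0,1\}$ and initially $0$. Put $S_v=\{(i,c_v(i)):1\le i\le\ell\}$. Then $|S_u\setminus S_v|\ge2n$ whenever $u\ne v$.

We scan the data bits by a standard method (compare [Bow11]), using $n$ further bits $s_1,\dots,s_n$. Before writing a data bit, a process clears all these bits. To scan, process $i$ sets $s_i$, reads all data bits $n$ times over, and then reads $s_i$. It succeeds if $s_i$ is still set and the $n$ passes agree. Otherwise it tries again.

During a successful attempt, no other process writes data twice. So one pass overlaps no data write, and the scan can be linearized there. A process running alone completes its scan.

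Each process has a preference $v$, initially its input, and repeats the following steps.

1. Scan, obtaining the set $B$ of data bits that equal $1$.
2. Call $u$ *near* if $|S_u\setminus B|<n$. If some value is near, adopt it as the preference $v$.
3. If $B=S_v$, decide $v$. If $B\subsetneq S_v$, set a bit in $S_v\setminus B$. Otherwise, clear a bit in $B\setminus S_v$.

Call a scan *constructive* if it directs its process to set a bit. Consider any scan, with result $B$. If no constructive scan precedes it, then $B=\emptyset$ and no value is near.

Otherwise, let $w$ be the preference used after the latest preceding constructive scan. At that scan, all set bits were in $S_w$. Since then, each process has set at most one bit. Thus, for $u\ne w$,

$$|S_u\setminus B|\ge|S_u\setminus S_w|-n\ge n.$$

So only $w$ can be near. By induction, every preference is an input, which proves validity.

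For agreement, consider the first scan that causes a decision, say $v$. At this scan, $B=S_v$, and at most $n-1$ data writes are pending. By induction on later scans, only these writes can clear bits of $S_v$. So $v$ is near at every later scan, and it is the only value that can be decided.

Finally, consider a process running alone, after it has finished its current iteration. Each of its writes reduces the distance between $B$ and $S_v$. Once its preference is near, it stays near, so the preference changes at most once. Hence the process decides.

The algorithm uses $2\ell+n$ bits. ∎

The same algorithm works with *test-and-set* and *reset* in place of the two writes. For decisive instruction sets, there is also a bound that is independent of $n$.

**Lemma 5.2.** *If a bounded instruction set $\mathcal I$ includes read and is decisive, then $\mathcal{SP}_m(\mathcal I,n)=O(m)$.*

*Proof.* We use the usual bit-by-bit reduction, with one flag per value and $\lceil\log_2m\rceil$ copies of the algorithm of Theorem 3.5. A process first sets the flag of its input. For each bit position in turn, it finds a flagged value that agrees with the bits decided so far and proposes the next bit of that value. By validity of binary consensus, a flagged value with the extended prefix exists. The process finally decides the value formed by the decided bits. ∎

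### 5.2 A Lower Bound

The next bound applies to all deterministic instructions, including *compare-and-swap*. It does not require *read*, and $b$ may depend on $n$ and $m$. The idea is to arrange that the contribution of any one process to memory could have been made by others.

**Theorem 5.3.** *If obstruction-free $m$-valued consensus among $n\ge2$ processes can be solved with deterministic instructions on $k$ locations, each with at most $b$ values, then*

$$b^k\ge m\qquad\text{and}\qquad b(b-1)k\ge\min(n,m)-1.$$

*Proof.* Let one process run alone with input $v$ until it decides. A second process with a fixed input must then decide $v$ when it runs alone. So different values of $v$ leave different memory contents, and $b^k\ge m$.

For the second inequality, suppose that $\min(n,m)\ge b(b-1)k+2$. Give $\min(n,m)$ processes $p_1,p_2,\dots$ distinct inputs. For each location, maintain a directed graph on its values, initially without edges.

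Run the processes alone, one after another. If the current process is about to change a location from $q$ to $q'\ne q$, and $(q,q')$ is not an edge of that location's graph, then stop the process. Add this edge, label it with the stopped process, and start the next process.

There are at most $b(b-1)k$ edges, so some process $p_t$ with $t\le b(b-1)k+1$ decides. Its decision is the input of some $p_i$ with $i\le t$. Now run $p_{t+1}$ alone until it decides. It decides the same value.

We remove $p_i$ from this execution. Every change that $p_i$ made follows an edge labelled by an earlier process. So, for each location, there is a simple path of such edges from its value before the run of $p_i$ to its value afterwards. Replace the run of $p_i$ by the pending steps of the processes labelling these paths. These processes are distinct, and they take no further steps.

The memory contents after the replacement are the same as before. So $p_{i+1},\dots,p_{t+1}$ can take the same steps, and $p_{t+1}$ decides the input of $p_i$. No process with that input has participated. This contradicts validity. ∎

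*Proof of Theorem B.* Theorem 5.3 gives a lower bound of $\Omega(\min(n,m)+\log m)$ for every bounded instruction set. If $\mathcal I$ is decisive, this is matched by Lemma 5.2 when $m\le n$ and by Theorem 5.1 when $m>n$. If $\mathcal I$ is indecisive, Theorems 4.8 and 5.3 give $\Omega(n+\log m)$, which is matched by Theorem 5.1. ∎

## 6 Increment

We now allow unbounded words. Racing counters [AH90, EGSZ16] devote a counter to each candidate value. We instead use one counter to select a value, and the difference of two others to fix the selection.

**Theorem 6.1.** *For all $n$ and $m$, obstruction-free $m$-valued consensus among $n$ processes can be solved with three unbounded locations supporting read and increment.*

*Proof.* The locations $A$, $U$, and $V$ are initially $0$. Their values never decrease, so the double collect algorithm [AAD+93] gives an obstruction-free scan. Say that $a$ is *aligned with* $v$ if

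$$a\equiv(n+1)v\pmod{(n+1)m}.$$

A process repeatedly scans, obtaining $a=A$ and $h=U-V$, and follows the first rule that applies.

1. If $h>2n$, decide $\lfloor a/(n+1)\rfloor\bmod m$.
2. If $h>n$, or $a$ is aligned with its input, increment $U$.
3. If $h>0$, increment $V$.
4. Otherwise, increment $A$.

Consider an execution with a decision. At the first scan that selects rule 1, at most $n$ increments of $V$ are pending. By induction, every later scan sees $h>n$, so none selects rule 3 or rule 4.

Let $s$ be the last scan that selects rule 4, or the start of the execution if there is none. At $s$, we have $h\le0$. After $s$, location $A$ is incremented at most $n$ times.

Until a scan after $s$ selects rule 2, location $U$ is also incremented at most $n$ times, so $h\le n$. Hence there is a first such scan, and it precedes every scan that selects rule 1. It sees $h\le n$, so it sees a value $a$ that is aligned with some input $v$. From then on, $a\le A\le a+n$. So every decision is $v$, which proves agreement and validity.

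A process running alone uses rule 3 until $h\le0$ and then rule 4 until $A$ is aligned with its input, unless an earlier rule applies first. Once rule 2 applies to a scan of the current memory, it continues to apply until the process decides. ∎

One location supporting *read*, *write*, and *fetch-and-increment* is not enough for consensus [EGSZ16, Theorem 5.1]. So *read* and *write*, together with either *increment* or *fetch-and-increment*, have space complexity two or three.

## 7 Conclusions and Future Work

For deterministic instructions on readable words of fixed size, the space complexity of binary consensus is either bounded or at least linear. Which case holds depends only on how the instructions change a location, and not on what they return. When *write* is also available, this one distinction determines the asymptotic space complexity for every number of processes and input values.

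Our criterion is exact, but we have not shown that it is decidable. A decisive instruction set has a finite certificate, namely a derivation of $0\sim1$. Lemma 3.2 gives finite certificates for many indecisive sets. Does every indecisive set have one?

Without *write*, we prove no general upper bound for indecisive sets. Their complexity can be infinite, as it is for *read* and *test-and-set* when $n\ge3$ [EGSZ16]. We do not know whether it can be finite and superlinear.

The constant in Theorem 4.8 is exponentially small in the number of effects. A sharper dependence on the word size would describe the transition to words of $\Theta(\log n)$ bits, where one location with *read* and *add* solves binary consensus.

Finally, Theorem 6.1 removes the candidate in [EGSZ16] for a logarithmic level of the hierarchy. It would be interesting to know whether any natural instruction set on unbounded words has space complexity that is unbounded but sublinear.

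## References

[AAD+93] Y. Afek, H. Attiya, D. Dolev, E. Gafni, M. Merritt, and N. Shavit. Atomic snapshots of shared memory. *Journal of the ACM*, 40(4):873–890, 1993.

[AH90] J. Aspnes and M. Herlihy. Fast randomized consensus using shared memory. *Journal of Algorithms*, 11(3):441–461, 1990.

[AS93] Y. Afek and G. Stupp. Synchronization power depends on the register size. In *Proceedings of FOCS*, 1993.

[AW04] H. Attiya and J. Welch. *Distributed Computing: Fundamentals, Simulations, and Advanced Topics*. Wiley, 2004.

[Bow11] J. R. Bowman. Obstruction-free snapshot, obstruction-free consensus, and fetch-and-add modulo k. Technical Report TR2011-681, Dartmouth College, 2011.

[EGSZ16] F. Ellen, R. Gelashvili, N. Shavit, and L. Zhu. A complexity-based hierarchy for multiprocessor synchronization. In *Proceedings of PODC*, pages 289–298, 2016. Full version: arXiv:1607.06139.

[EGZ18] F. Ellen, R. Gelashvili, and L. Zhu. Revisionist simulations: A new approach to proving space lower bounds. In *Proceedings of PODC*, 2018. Full version: arXiv:1711.02455.

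[FHS98] F. E. Fich, M. Herlihy, and N. Shavit. On the space complexity of randomized synchronization. *Journal of the ACM*, 45(5):843–862, 1998.

[FLP85] M. J. Fischer, N. A. Lynch, and M. S. Paterson. Impossibility of distributed consensus with one faulty process. *Journal of the ACM*, 32(2):374–382, 1985.

[Gel15] R. Gelashvili. On the optimal space complexity of consensus for anonymous processes. In *Proceedings of DISC*, pages 452–466, 2015.

[Her91] M. Herlihy. Wait-free synchronization. *ACM Transactions on Programming Languages and Systems*, 13(1):124–149, 1991.

[Ove22] S. Ovens. The space complexity of consensus from swap. In *Proceedings of PODC*, 2022. Full version: arXiv:2305.06507.

[Rup00] E. Ruppert. Determining consensus numbers. *SIAM Journal on Computing*, 30(4):1156–1168, 2000.

[Zhu16] L. Zhu. A tight space bound for consensus. In *Proceedings of STOC*, pages 345–350, 2016.
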